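# The uniform breakdown point and maximum bias of sparse least trimmed squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse least trimmed squares (LTS) is a standard method for regression with many predictors and outliers. For a fixed penalty parameter its breakdown point is known to be $(n-h+1)/n$, but this only says that the penalty keeps the estimate bounded. This paper determines when the estimation error stays bounded, uniformly in the size of the nonzero coefficients and along the regularization path. A finite-sample formula is proved that contains the known result as a special case. For correlated normal predictors and $p\gg n$, the formula has an explicit limit, which depends on the sparsity and the dimension and exhibits a sharp phase transition. Below the transition, the exact maximum bias curve is derived, simultaneously for all coefficient vectors with given signs and all small penalty parameters. Finally, a bounded penalty is shown to attain the optimal limit $1/2$.

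## 1. Introduction

High-dimensional data often contain outliers, and methods that select variables robustly are now widely used. Consider the regression model

$$y_i=x_i'\beta+e_i,\qquad i=1,\dots,n,$$

where the $x_i\in\mathbb R^p$ are the rows of a matrix $X$. Alfons, Croux and Gelper (2013) studied the estimators $\hat\beta$ that minimize

$$Q(b)=\sum_{i=1}^h\big(\rho(y-Xb)\big)_{i:n}+h\lambda\|b\|_1. \tag{1.1}$$

The sum runs over the $h\le n$ smallest losses, $\lambda>0$, and $\rho$ is convex and symmetric with $\rho(0)=0$ and $\rho(t)>0$ for $t\ne0$. The choice $\rho(t)=t^2$ gives *sparse LTS*. Their main theorem states that all these estimators have breakdown point $(n-h+1)/n$, whatever the loss and the dimension.

Breakdown results for a fixed $\lambda$ have since been obtained for penalized MM-, S-, $\tau$- and depth trimmed estimators [Smucler and Yohai (2017), Cohen Freue et al. (2019), Mozafari-Majd and Koivunen (2023), Zuo (2023)]. Smucler and Yohai point out two weaknesses of such results. First, without equivariance they may be vacuous [see Davies and Gather (2005)]: the estimator $\hat\beta\equiv0$ never breaks down. Second, the breakdown point may drop when $\lambda$ is selected from the data.

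Other work measures the error itself. Öllerer, Croux and Alfons (2015) derive the influence function of sparse LTS. Yang, Lozano and Aravkin (2018), She, Wang and Shen (2022) and Zuo (2025) prove nonasymptotic error bounds, and She et al. also propose a risk-based notion of breakdown. Exact maximum bias curves are classical for unpenalized estimators in fixed dimension [Martin, Yohai and Zamar (1989), Berrendero and Zamar (2001)]. For $L_1$ methods without trimming or outliers, sharp thresholds and errors are known [Donoho and Tanner (2009), Donoho, Maleki and Montanari (2011), Wang, Donhauser and Yang (2022)]. To our knowledge, neither a sharp sparsity-dependent contamination threshold nor the maximum bias curve is available for sparse LTS.

We obtain both, and address the two weaknesses above. We require the error $\hat\beta-\beta$ to stay bounded uniformly over all $\beta$ with a given sign pattern. For $s$ nonzero coefficients, independent standard normal predictors, $p/n\to\infty$, $h/n\to\alpha$ and $2s\log(p/n)/n\to\kappa$, the resulting breakdown point of sparse LTS tends to

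$$\min\big\{1-\alpha,\ (\alpha-T^{-1}(\kappa))_+\big\},$$

where

$$T(a)=\int_{-q_a}^{q_a}t^2\,d\Phi(t),\qquad q_a=\Phi^{-1}\Big(\frac{1+a}2\Big). \tag{1.2}$$

The term $1-\alpha$ is the one found by Alfons et al. The second term is a cause of breakdown that the usual definition does not detect.

Section 2 gives the finite-sample formula, and Section 3 treats data-driven penalty parameters. Section 4 evaluates the formula at the normal model, and Section 5 derives the maximum bias. Bounded penalties are considered in Section 6, and Section 7 discusses the scope of the results. All proofs are collected in the Appendix.

## 2. Breakdown point

Fix any design $X$ and error vector $e\in\mathbb R^n$, and write $Z_\beta=(X,X\beta+e)$. For $G\subseteq\{1,\dots,n\}$, define the maximum biases

$$B_G(\beta,\lambda)=\sup\|\hat\beta-\beta\|,\qquad B(\beta,m,\lambda)=\max_{|G|=n-m}B_G(\beta,\lambda).$$

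The supremum is over all samples that agree with $Z_\beta$ on $G$ and all minimizers of (1.1) for such a sample. Both the predictors and the responses outside $G$ are arbitrary. The choice of norm plays no role until Section 5.

Let $z\in\{-1,0,1\}^p$ be a sign pattern with support $S$ of size $s$, and let

$$\Omega=\{\beta:\ z_j\beta_j\ge0\text{ for }j\in S,\ \beta_j=0\text{ for }j\notin S\}.$$

The *uniform breakdown point* is

$$\varepsilon_z^*=\min\Big\{\frac mn:\ m\ge0,\ \sup_{\beta\in\Omega}B(\beta,m,\lambda)=\infty\Big\}.$$

The same definition applies to any estimator. It gives the usual breakdown point if $z=0$, and also for every $z$ if the estimator is regression equivariant. For $\hat\beta\equiv0$ and $z\neq 0$, it gives zero.

The directional derivative of the $L_1$ norm at $z$ is

$$D(v)=\sum_{j\in S}z_jv_j+\sum_{j\notin S}|v_j|.$$

It satisfies

$$\|\beta+v\|_1-\|\beta\|_1\ge D(v)\qquad(\beta\in\Omega), \tag{2.1}$$

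with equality if $\beta=\tau z$ and $\tau\ge\|v\|_\infty$. Let $\rho_\infty=\lim_{t\to\infty}\rho(t)/t\in(0,\infty]$, with the convention $\infty\cdot0=0$. Define

$$d=\max\Big\{|H|:\ \rho_\infty\sum_{i\in H}|x_i'v|+h\lambda D(v)\le0\ \text{ for some }v\ne0\Big\}, \tag{2.2}$$

where $H\subseteq\{1,\dots,n\}$ and $\max\emptyset=-\infty$. Let $d^\circ$ be defined in the same way with a strict inequality.

**Theorem 1.** *For every $X$, $e$, $z$, $\lambda>0$ and every loss as in (1.1),*

$$\min\{n-h+1,(h-d)_+\}\le n\varepsilon_z^*\le\min\{n-h+1,(h-d^\circ)_+\}.$$

*For Lebesgue almost every $X$ we have $d=d^\circ$, so that the bounds coincide. If $z\ne0$, moving $(h-d^\circ)_+$ suitable observations to the origin makes the error at $\beta=\tau z$ grow at least linearly as $\tau\to\infty$.*

For $z=0$ we have $D(v)=\|v\|_1$ and $d=d^\circ=-\infty$. This case, with $e=y$, is the theorem of Alfons et al.

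For sparse LTS, $\rho_\infty=\infty$. Then $d$ does not depend on $\lambda$ and is the largest number of zero entries of $Xv$ over nonzero $v$ in the descent cone $\{D\le0\}$. The classical formula for unpenalized LTS has the same form, with this cone replaced by $\mathbb R^p$ [Rousseeuw and Leroy (1987), Müller (1995)]. In that case $d=p-1$ for designs in general position, so $d$ can be read as an effective dimension.

Observations at the origin satisfy the model exactly. They do harm by occupying places in the subsample of size $h$, until the remaining observations no longer identify $\beta$.

## 3. Choice of the penalty parameter

The bound on $\hat\beta$ obtained by Alfons et al. is proportional to $1/\lambda$. It therefore does not cover tuning rules that outliers can drive toward zero. The next result covers the whole path.

**Theorem 2.**

(i) *Suppose that any $h$ rows of $X$ are linearly independent. Let $\lambda_0>0$ and $m<\min\{n-h+1,(h-d)_+\}$, with $d$ evaluated at $\lambda_0$. Then*

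$$\sup_{0<\lambda\le\lambda_0}\ \sup_{\beta\in\Omega}B(\beta,m,\lambda)<\infty.$$

*Moreover, $\sup_{\lambda>0}B(0,m,\lambda)<\infty$ for all $m\le n-h$.*

(ii) *Suppose that $p<h$, that any $p$ rows of $X$ are linearly independent, and that no $h$ observations of $Z_0$ can be fitted exactly. Then the smallest $m$ with $\sup_{\lambda>0}B(0,m,\lambda)=\infty$ is $\min\{n-h+1,h-p+1\}$.*

Thus, for a generic design with $p\ge h$, the usual breakdown point is at least $(n-h+1)/n$ under *every* rule for selecting $\lambda>0$, robust or not. For $p<h$, the breakdown point of the path is that of unpenalized LTS. If $h<n$, it falls to $2/n$ at $p=h-1$ and returns to $(n-h+1)/n$ at $p=h$.

## 4. High-dimensional normal model

Let $\Sigma$ be a covariance matrix with unit diagonal and eigenvalues in $[1/K,K]$, and put $\|v\|_\Sigma=(v'\Sigma v)^{1/2}$. For $z\ne0$ define

$$\mu=\max_{\|v\|_\Sigma=1}\{-D(v)\},\qquad L=\sqrt{2\log(p/n)},\qquad \kappa_n=\frac{\mu^2L^2}{n}.$$

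The constant $\mu$ is a population version of the large signal bias of Bellec (2018). It satisfies $s/K\le\mu^2\le Ks$, and $\mu^2=s$ if $\Sigma=I$. We make the following assumption.

**(N)** The $x_i\sim N(0,\Sigma)$ and $e_i\sim N(0,\sigma^2)$ are all independent, $z\ne0$ is nonrandom, and $K$ and $\sigma>0$ are fixed. As $n\to\infty$, we have $p/n\to\infty$, $h/n\to\alpha\in(0,1]$ and $\kappa_n\to\kappa\in[0,\infty)$.

To include losses of linear growth, put $\nu=\rho_\infty L\sqrt n/(h\lambda)\in(0,\infty]$. For $a\in(0,1)$, let

$$T_\nu(a)^{1/2}=\min_{\tau\ge0}\Big\{\Big(\int_{-q_a}^{q_a}\min(t^2,\tau^2)\,d\Phi(t)\Big)^{1/2}+\nu\int_{-q_a}^{q_a}(|t|-\tau)_+\,d\Phi(t)\Big\}.$$

Each $T_\nu$ is strictly increasing, and $T_\nu\le T_\infty=T$. Write $T_\nu^{-1}(\kappa)=\sup\{a\in(0,1):T_\nu(a)<\kappa\}$, with $\sup\emptyset=0$.

**Theorem 3.** *Assume* (N) *and let $\nu$ be fixed. Then, in probability, $d/n\to T_\nu^{-1}(\kappa)$ and*

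$$\varepsilon_z^*\ \to\ \min\big\{1-\alpha,\ (\alpha-T_\nu^{-1}(\kappa))_+\big\}.$$

For sparse LTS, $\nu=\infty$ and $\lambda$ is unrestricted. For the absolute or Huber loss, a fixed $\nu$ means that $\lambda$ is of order $\sqrt{\log(p/n)/n}$. Since $T_\nu\le T$, these losses never give a higher limit than the squared loss.

For sparse LTS and $\kappa<1$, the limit is maximized by $\alpha=(1+T^{-1}(\kappa))/2$. Since $T(a)\sim\pi a^3/6$ as $a\to0$, we have $T^{-1}(\kappa)\sim(6\kappa/\pi)^{1/3}$. Because of the cube root, even a small $\kappa$ has a large effect, as Table 1 shows.

**Table 1.** Limit of the uniform breakdown point of sparse LTS.

| $\kappa$ | 0 | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|---|---|---|
| Limit for $\alpha=0.75$ | 0.250 | 0.250 | 0.250 | 0.195 | 0.066 | 0 | 0 |
| Best $\alpha$ | 0.500 | 0.633 | 0.723 | 0.778 | 0.842 | 0.884 | 0.938 |
| Limit for best $\alpha$ | 0.500 | 0.367 | 0.277 | 0.222 | 0.158 | 0.116 | 0.062 |

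The customary choice $\alpha=0.75$ attains its nominal 25% exactly when $\kappa\le T(0.5)\approx0.071$. For $\kappa>T(0.75)\approx0.276$, the error is unbounded over $\Omega$ even on clean data. The lasso ($h=n$), in contrast, has bounded error on clean data for all $\kappa<1$, which is the Donoho–Tanner threshold.

The third simulation scheme of Alfons et al. has $\mu^2=3.25$ and $\kappa_n\approx0.34$, between these last two thresholds. Without contamination, they report a false negative rate of 0.19 for raw sparse LTS and 0.00 for the lasso. This agrees with Theorem 3, although at $n=100$ it is only an illustration.

## 5. Maximum bias

We now take $\rho(t)=t^2$ and measure the bias in the prediction norm $\|\cdot\|_\Sigma$. Put $\theta=h\lambda/(2L\sqrt n)$ and $\langle t\rangle=\sqrt{\sigma^2+t^2}$. For $x,t\ge0$ and $\beta\in\Omega$, define

$$\psi(x)=\min_{0\le r\le x}\Big\{\frac{r^2}{2\theta}+x-r\Big\}=\begin{cases}x^2/(2\theta),&x\le\theta,\\ x-\theta/2,&x>\theta,\end{cases}$$

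$$\varphi(t)=\frac L{\sqrt n}\max_{\|v\|_\Sigma\le t}\big(\|\beta\|_1-\|\beta+v\|_1\big).$$

The function $\varphi$ is concave and nondecreasing, and $0\le\varphi(t)\le\sqrt{\kappa_n}\,t$ by (2.1). If $\Sigma=I$, the maximum is attained by soft thresholding $\beta$. For $0<a<A$, let

$$F_a(t)=\psi\big(\sqrt a\,\langle t\rangle\big)-\varphi(t),\qquad M(a,A)=\max\{t\ge0:\ F_a(t)\le\min F_A\}. \tag{5.1}$$

So $M(a,A)$ is a nonrandom function of $\beta$ and $\lambda$, given by a convex problem in one variable. Finally, put

$$a_\varepsilon=(1-\varepsilon)\,T\Big(\frac{\alpha-\varepsilon}{1-\varepsilon}\Big),\qquad A_\varepsilon=(1-\varepsilon)\,T\Big(\frac{\alpha}{1-\varepsilon}\Big).$$

**Theorem 4.** *Assume* (N), *$\log p=o(n)$, $\bar\lambda_n\to0$ and $m/n\to\varepsilon$ with $0<\varepsilon<\min(\alpha,1-\alpha)$. The following statements hold uniformly over $\beta\in\Omega$ and $0<\lambda\le\bar\lambda_n$.*

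(i) *If $G$ is a nonrandom set of size $n-m$ and $\kappa<a_\varepsilon$, then*

$$B_G(\beta,\lambda)=(1+o_P(1))\,M(a_\varepsilon,A_\varepsilon).$$

(ii) *If $\kappa<T(\alpha-\varepsilon)$, then*

$$(1-o_P(1))\,M\big(T(\alpha-\varepsilon),T(\alpha)\big)\le B(\beta,m,\lambda)\le(1+o_P(1))\,M\big(T(\alpha-\varepsilon),T(\alpha+\varepsilon)\big).$$

Part (i) corresponds to the gross error model, for which maximum bias curves are usually defined. The values of the outliers may still depend on all the data. In part (ii), the choice of the replaced observations may depend on the data as well.

**Corollary 1.** *Under the assumptions of Theorem* 4(i), *write $a=a_\varepsilon$ and $A=A_\varepsilon$.*

(i) *For large $n$, the supremum of $M(a,A)$ over $\beta\in\Omega$ is obtained by taking $\varphi(t)=\sqrt{\kappa_n}\,t$. Uniformly over $0<\lambda\le2\sigma L\sqrt{an}/h$,*

$$\sup_{\beta\in\Omega}B_G(\beta,\lambda)\ \xrightarrow{P}\ \sigma\,\frac{\sqrt{a(A-a)}+\sqrt{\kappa(A-\kappa)}}{a-\kappa}. \tag{5.2}$$

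(ii) *If $s\log(p/n)=o(n)$ and $\bar\lambda_n\sqrt s\to0$, then uniformly over $\beta\in\Omega$ and $0<\lambda\le\bar\lambda_n$,*

$$B_G(\beta,\lambda)\ \xrightarrow{P}\ \sigma\sqrt{A/a-1}. \tag{5.3}$$

The limit (5.3) is the maximum bias curve of unpenalized LTS in fixed dimension. For sufficiently sparse models, the dimension thus has no asymptotic cost. This remains true as $\lambda\downarrow0$, when the estimator interpolates $h$ observations. For $\kappa>0$, formula (5.2) gives the cost exactly. With $\alpha=0.75$ and $\varepsilon=0.1$, it equals $0.83\sigma$, $1.83\sigma$ and $5.36\sigma$ for $\kappa=0$, $0.05$ and $0.15$.

## 6. Bounded penalties

The loss of $T^{-1}(\kappa)$ in Theorem 3 is due to the $L_1$ penalty. Replace $h\lambda\|b\|_1$ in (1.1) by $h\sum_j\pi(|b_j|)$, where $\pi$ is continuous and nondecreasing, $\pi(0)=0$, and $\pi(t)=\pi_\infty>0$ for $t\ge t_0$. An example is the SCAD penalty of Fan and Li (2001), which Alfons et al. mention as an alternative.

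**Proposition 1.** *Let $1\le s\le n$.*

(i) *Every estimator satisfies $n\varepsilon_z^*\le\lfloor(n-s)/2\rfloor+1$.*

(ii) *Suppose that every square submatrix of $X$ is nonsingular, and put $r=\lfloor\sum_i\rho(e_i)/(h\pi_\infty)\rfloor$. The estimator with penalty $\pi$ satisfies*

$$n\varepsilon_z^*\ge\min\{n-h+1,\ h-2s-r+1\}.$$

For SCAD, $\pi_\infty$ is a constant multiple of $\lambda^2$. Under (N), with squared loss and $n\lambda^2\to\infty$, we have $s=o(n)$ and $r=o_P(n)$. Taking $\alpha=1/2$ then gives the optimal limit $1/2$ for every $\kappa$. Proposition 1 only asserts that the bias is finite and says nothing about its size.

## 7. Conclusions and discussion

The value $(n-h+1)/n$ describes one of two ways in which sparse LTS can fail, namely that too few observations are trimmed to exclude the outliers. The other is that too few informative observations are retained to identify the coefficients. Theorem 1 accounts for both, and Theorems 3 and 4 quantify them in high dimensions. In particular, the most robust subset size depends on the sparsity and can be well above $n/2$.

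Our results concern global minimizers of (1.1), without intercept, standardization or reweighting. The error terms in the asymptotic proofs decay only as powers of $1/\log(p/n)$, so the limits may be approached slowly. We have not determined the threshold for bounded $p/n$ or for nonnormal designs, nor closed the gap in Theorem 4(ii).

## Appendix: Proofs

### A. Finite-sample results

Let $Q_k^G(b)$ be the sum of the $k$ smallest losses among the observations of $Z_\beta$ in $G$, plus $h\lambda\|b\|_1$. Set $Q_k^G=\infty$ if $k>|G|$, and put $C_0=\sum_{i=1}^n\rho(e_i)$. The following lemma is a finite-sample form of the leverage point argument of Martin, Yohai and Zamar (1989).

**Lemma 1.** *Let $|G|=n-m$ and $k=(h-m)_+$.*

(a) *Every minimizer for a sample that agrees with $Z_\beta$ on $G$ satisfies $Q_k^G(\hat\beta)\le\inf Q_h^G$.*

(b) *If $Q_k^G(b)<\inf Q_h^G$, then $B_G(\beta,\lambda)\ge\|b-\beta\|$.*

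*Proof.* The objective function $\tilde Q$ of the contaminated sample satisfies $Q_k^G\le\tilde Q\le Q_h^G$, which gives (a).

For (b), choose $u$ of dual norm one with $u'(b-\beta)=\|b-\beta\|$, and move all observations outside $G$ to $(\tau u,\tau u'b)$. Then $\tilde Q(b)\le Q_k^G(b)<\inf Q_h^G$. The optimal subsample of any minimizer therefore contains an outlier, so

$$\rho\big(\tau u'(b-\hat\beta)\big)\le Q_k^G(b).$$

As $\tau\to\infty$, this forces $u'(b-\hat\beta)\to0$. Since $\|\hat\beta-\beta\|\ge u'(\hat\beta-\beta)$, the claim follows. ∎

**Proof of Theorem 1.** We prove the two bounds and then their generic equality.

*Lower bound.* We claim that for $|H|>d$ and any constant $C$, the closed convex set

$$\Big\{v:\ \sum_{i\in H}\rho(e_i-x_i'v)+h\lambda D(v)\le C\Big\} \tag{A.1}$$

is bounded. Otherwise it contains a ray $v_0+tv$, $t\ge0$, with $v\ne0$. Dividing by $t$ and letting $t\to\infty$ gives the inequality in (2.2), which contradicts $|H|>d$.

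Let $m<\min\{n-h+1,(h-d)_+\}$, so that $|G|\ge h$ and $k=(h-m)_+>d$. Lemma 1(a) gives $Q_k^G(\hat\beta)\le Q_h^G(\beta)\le C_0+h\lambda\|\beta\|_1$. By (2.1), $\hat\beta-\beta$ lies in a set (A.1) with $|H|=k$ and $C=C_0$. There are finitely many such sets, and they do not depend on $\beta$.

*Upper bound.* If $m=n-h+1$, then $Q_h^G=\infty$. Lemma 1(b) applies to every $b$, so the bias is infinite.

Now let $z\ne0$ and $m=(h-d^\circ)_+$. There are $H$ with $|H|=h-m$, a vector $v$ and $\delta>0$ such that

$$\rho_\infty\sum_{i\in H}|x_i'v|+h\lambda D(v)=-\delta.$$

Move $m$ observations outside $H$ to the origin, and take $\beta=\tau z$ and $t=\tau/\|v\|_\infty$. Convexity gives $\rho(e_i-tx_i'v)\le\rho(e_i)+\rho_\infty t|x_i'v|$. Using the equality case of (2.1), we obtain

$$h\lambda\|\hat\beta\|_1\le\tilde Q(\beta+tv)\le C_0+h\lambda\|\beta\|_1-\delta t.$$

Hence $\|\hat\beta-\beta\|_1\ge(\delta t-C_0)/(h\lambda)$, which grows linearly in $\tau$.

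*Generic equality.* If $d\ne d^\circ$, then $z\neq0$, and for some $H$ the expression in (2.2) is nonnegative everywhere and vanishes at some $v\ne0$. Fix $H$, and let $X_H$ consist of the corresponding rows.

Suppose first that $X_Hv\ne0$, so that $\rho_\infty<\infty$. Replacing $X$ by $tX$ with $0<t<1$ makes the expression negative at $v$. The semialgebraic set of such $X$ thus meets each ray from the origin at most once, and is a null set.

Suppose next that $X_Hv=0$. We argue as for the uniqueness of the lasso [Tibshirani (2013)]. We have $D(v)=0$ and $D\ge0$ on $\ker X_H$. So the row space of $X_H$ contains a subgradient $u$ of $D$ at zero, that is, a vector with $u_S=z_S$ and $\|u\|_\infty\le1$. From

$$0=D(v)-u'v=\sum_{j\notin S}(|v_j|-u_jv_j)$$

we see that $v$ is supported on $E=\{j:|u_j|=1\}$. The columns of $X_{H,E}$ are therefore dependent, which for almost every $X$ requires $|E|>|H|$. But then the row space of $X_{H,E}$ is a proper subspace containing one of the finitely many vectors in $\{\pm1\}^E$. This happens only on a null set. ∎

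**Proof of Theorem 2.** (i) For each set $I$ of size $h$, choose $w_I$ with $x_i'w_I=e_i$ for $i\in I$. Let $W=\max_I\|w_I\|_1$. For $I\subseteq G$ we have $Q_h^G(\beta+w_I)\le h\lambda(\|\beta\|_1+W)$. By Lemma 1(a) and (2.1), $v=\hat\beta-\beta$ satisfies

$$\sum_{i\in H}\rho(e_i-x_i'v)+h\lambda\big(D(v)-W\big)\le0$$

for some $H$ of size $(h-m)_+$. In particular $D(v)\le W$, so the inequality persists when $\lambda$ is increased to $\lambda_0$. Thus $v$ lies in one of the bounded sets (A.1) for $\lambda_0$, with $C=h\lambda_0W$. For $z=0$, the inequality $D(v)\le W$ reads $\|\hat\beta\|_1\le W$, whatever $\lambda$.

(ii) If $m\le\min(n-h,h-p)$, Lemma 1(a) gives $\sum_{i\in H}\rho(e_i-x_i'\hat\beta)\le C_0$ for some $|H|\ge p$. This bounds $\hat\beta$ independently of $\lambda$. Theorem 1 covers $m=n-h+1$.

It remains to consider $m=h-p+1\le n-h$. There are arbitrarily large $b$ that fit $h-m=p-1$ observations in $G$ exactly, and for these $Q_{h-m}^G(b)=h\lambda\|b\|_1$. Since no $h$ observations can be fitted exactly, $\inf Q_h^G$ is bounded below by a positive constant that does not depend on $\lambda$. So Lemma 1(b) applies to each such $b$ once $\lambda$ is small. ∎

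**Proof of Proposition 1.** (i) We adapt the classical argument for equivariant estimators. Choose $v\ne0$ supported on $S$ with $x_i'v=0$ for $i<s$. For any $t>0$, both $\beta=\tau z$ and $\beta+tv$ lie in $\Omega$ when $\tau$ is large. The samples $Z_\beta$ and $Z_{\beta+tv}$ differ in at most $n-s+1$ rows, so some sample is within $\lfloor(n-s)/2\rfloor+1$ replacements of both. On this sample, one of the two errors is at least $t\|v\|/2$.

(ii) Minimizers exist. Indeed, the problem splits into finitely many subproblems, indexed by the subsample and by a set of free coefficients that are each charged $\pi_\infty$. The other coefficients range over $[-t_0,t_0]$, and the loss is coercive in the residuals.

Let $m\le\min(n-h,h-2s-r)$ and $v=\hat\beta-\beta$. Lemma 1(a) holds for any penalty, so for some $H$ with $|H|=h-m$,

$$\sum_{i\in H}\rho(e_i-x_i'v)+h\sum_j\pi(|\hat\beta_j|)\le C_0+hs\pi_\infty.$$

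Hence $X_Hv$ is bounded, and $J=S\cup\{j:|\hat\beta_j|\ge t_0\}$ has at most $2s+r\le|H|$ elements. Outside $J$ we have $|v_j|\le t_0$. Since $X_{H,J}$ has full column rank, $v$ is bounded independently of $\beta$. ∎

### B. Lemmas for the normal model

Assume (N). Then $L\to\infty$ and $s=O(n/L^2)=o(n)$. We write "w.h.p." for "with probability tending to one".

Let $\|u\|_*=(u'\Sigma^{-1}u)^{1/2}$. For $b\in[-1,1]^S$, let $u(b)$ minimize $\|u\|_*$ subject to $u_S=b$ and $\|u\|_\infty\le1$, and let $\mathcal U$ be the set of all $u(b)$. Let $\mathcal V$ consist of all vectors supported on $S$ and all multiples of $\Sigma^{-1}u$ with $u\in\mathcal U$. Put

$$\Delta_u(v)=\sum_{j\notin S}(1-|u_j|)|v_j|,\qquad P_\beta(v)=\frac L{\sqrt n}\big(\|\beta+v\|_1-\|\beta\|_1\big).$$

**Lemma 2.**

(a) *The map $b\mapsto u(b)$ is $(1+K^2)$-Lipschitz, and it is linear on $\{\|b\|_2\le K^{-2}\}$.*

(b) *With $u^*=u(z_S)$, we have $D(v)\ge\Delta_{u^*}(v)-\mu\|v\|_\Sigma$ for all $v$.*

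(c) *For $\beta\in\Omega$ and $t\ge0$, there are $u\in\mathcal U$ and $v_t\in\mathcal V$ with $\|v_t\|_\Sigma=t$ such that*

$$P_\beta(v)\ge\frac L{\sqrt n}\Delta_u(v)-\varphi(t)\quad\text{if }\|v\|_\Sigma\le t,\qquad P_\beta(v_t)\le\frac{Lt}{\sqrt n}-\varphi(t).$$

*Proof.* (a) Let $\Theta=\Sigma^{-1}$ and $w=u(b)_{S^c}-u(\tilde b)_{S^c}$. Adding the first-order conditions for the two minimizers gives

$$w'\Theta_{S^cS^c}w\le-w'\Theta_{S^cS}(b-\tilde b),$$

so $\|w\|_2\le K^2\|b-\tilde b\|_2$. If $\|b\|_2\le K^{-2}$, the unconstrained minimizer $-\Theta_{S^cS^c}^{-1}\Theta_{S^cS}b$ is feasible.

(b) We have $D(v)=\max\{u'v:u_S=z_S,\|u\|_\infty\le1\}$, so the minimax theorem gives $\mu=\|u^*\|_*$. Now use $D(v)\ge u^{*\prime}v+\Delta_{u^*}(v)$.

(c) The case $t=0$ is trivial. For $t>0$, let $(\bar v,u)$ be a saddle point of $u'(\beta+v)$, minimized over $\|v\|_\Sigma\le t$ and maximized over $\|u\|_\infty\le1$. Its value is $\min_{\|v\|_\Sigma\le t}\|\beta+v\|_1$. The vector $u$ maximizes $u_S'\beta_S-t\|u\|_*$, so $u\in\mathcal U$. The first inequality follows from $\|\beta+v\|_1\ge u'(\beta+v)+\Delta_u(v)$.

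If $t<\|\beta\|_\Sigma$, the value is positive. Then $u\ne0$ and $\bar v=-t\Sigma^{-1}u/\|u\|_*$, and we take $v_t=\bar v$.

If $t\ge\|\beta\|_\Sigma$, then $\varphi(t)=L\|\beta\|_1/\sqrt n$. Start from $-\beta$ and move one coordinate in $S$, in a direction that increases the norm, until the norm equals $t$. Since $\Sigma$ has unit diagonal, the move is at most $t$. The resulting $v_t$ has $\|\beta+v_t\|_1\le t$. ∎

We use the comparison theorem of Gordon (1985). Let $(U_{ij})$ and $(V_{ij})$ be finite centered Gaussian arrays with equal variances, such that

$$EU_{ij}U_{ik}\le EV_{ij}V_{ik},\qquad EU_{ij}U_{lk}\ge EV_{ij}V_{lk}\quad(i\ne l).$$

Then, for any constants $f_{ij}$, the variable $\min_i\max_j(U_{ij}+f_{ij})$ is stochastically at least as large as $\min_i\max_j(V_{ij}+f_{ij})$. By approximation with finite nets, this extends to continuous processes on compact sets. We apply it to

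$$U(w,\ell)=\ell'\Gamma w+g_0\|w\|_2,\qquad V(w,\ell)=\|w\|_2\,g'\ell+\zeta'w,\qquad\|\ell\|_2=1,$$

where $\Gamma$, $g_0$, $g$ and $\zeta$ have independent standard normal entries. The difference of the covariances is $(1-\ell'\tilde\ell)(\|w\|_2\|\tilde w\|_2-w'\tilde w)$. It is nonnegative and vanishes if $w=\tilde w$ or $\ell=\tilde\ell$. So either $w$ or $\ell$ can be the minimizing variable, together with any further variables that enter only $f$. This use of Gordon's theorem follows Chandrasekaran et al. (2012) and Thrampoulidis, Oymak and Hassibi (2015).

Fix a nonrandom set $G$ and an integer $k\le|G|$. Let $S_k(\gamma)$ be the sum of the $k$ smallest $|\gamma_i|$, $i\in G$. In the spirit of the mean-shift model of She and Owen (2011), define

$$N(r)=\min_{\gamma\in\mathbb R^G}\big\{\|r_G-\gamma\|_2+\nu n^{-1/2}S_k(\gamma)\big\}.$$

This function is even, positively homogeneous and 1-Lipschitz. For $\nu=\infty$, $N(r)^2$ is the sum of the $k$ smallest $r_i^2$, $i\in G$.

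Among vectors within a given Euclidean distance of a fixed vector, soft thresholding minimizes the $L_1$ norm. Writing $r_{(i)}$ for the ordered $|r_i|$, $i\in G$, we therefore have

$$N(r)=\min_{\tau\ge0}\Big\{\Big(\sum_{i\le k}\min(r_{(i)}^2,\tau^2)\Big)^{1/2}+\nu n^{-1/2}\sum_{i\le k}(r_{(i)}-\tau)_+\Big\}.$$

Let $g$ be standard normal and $k/|G|\to c\in(0,1)$. Then $g_{(k)}\to q_c$, and the Glivenko–Cantelli theorem gives, in probability,

$$\frac{N(g)^2}{n}\to\begin{cases}T_\nu(c),&\text{if }|G|=n,\\ (1-\varepsilon)T(c),&\text{if }\nu=\infty\text{ and }|G|/n\to1-\varepsilon.\end{cases} \tag{B.1}$$

**Lemma 3.** *Suppose that $N(g)^2/n\to a$ in probability, and fix $0<a^-<a<a^+$. Then w.h.p.:*

(a) *for all $\omega\in\mathbb R$, $v\in\mathbb R^p$ and $u\in\mathcal U$,*

$$N(\omega e/\sigma-Xv)+L\Delta_u(v)\ge\sqrt{na^-(\omega^2+\|v\|_\Sigma^2)};$$

(b) *for all $v\in\mathcal V$, $\ N(e-Xv)\le\sqrt{na^+(\sigma^2+\|v\|_\Sigma^2)}$.*

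*Proof.* Let $\Gamma$ consist of the rows in $G$ of $(e/\sigma,-X\Sigma^{-1/2})$, and put $w=(\omega,\Sigma^{1/2}v)$. By homogeneity, it suffices to consider $\|w\|_2=1$.

(a) Put $L'=L/(1-L^{-1/2})$, and write $\|\Gamma w-\gamma\|_2=\max_\ell\ell'(\Gamma w-\gamma)$. Apply Gordon's theorem with minimizing variables $(w,u,\gamma)$. Here $\gamma$ is restricted to a ball whose radius then tends to infinity, and also to $\{S_k=0\}$ if $\nu=\infty$. It follows that

$$g_0+\min_{w,u}\{N(\Gamma w)+L'\Delta_u(v)\}$$

is stochastically at least as large as

$$N(g)+\min_{w,u}\{\zeta_0\omega+\xi'v+L'\Delta_u(v)\}\ \ge\ N(g)-|\zeta_0|-\sqrt K\max_{u\in\mathcal U}\|\xi^u\|_2.$$

Here $\zeta_0$ is standard normal, $\xi$ is centered normal with covariance $\Sigma$, and

$$\xi_j^u=|\xi_j|\quad(j\in S),\qquad \xi_j^u=\big(|\xi_j|-L'(1-|u_j|)\big)_+\quad(j\notin S).$$

We show that $\max_u\|\xi^u\|_2=o_P(\sqrt n)$. By Lemma 2(a), $\|u\|_2^2=O(s)$, so at most $O(sL)$ indices lie in $S$ or have $|u_j|>L^{-1/2}$. Each contributes at most 1 to $E\|\xi^u\|_2^2$. Every other index contributes at most

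$$E(|\xi_j|-L)_+^2\le2e^{-L^2/2}/L^3=2n/(pL^3).$$

Thus $E\|\xi^u\|_2^2=O(n/L)$, uniformly in $u$.

Take a grid in $[-1,1]^S$ with spacing at most $1/L$ and at most $(3L)^s$ points. By Gaussian concentration, the maximum of $\|\xi^{u(b)}\|_2$ over the grid is $O(\sqrt{n/L})+O_P(\sqrt{s\log L})=o_P(\sqrt n)$. By Lemma 2(a), rounding $b$ to the grid changes the norm by at most $L'(1+K^2)\sqrt s/L=o(\sqrt n)$.

Consequently, for each fixed $a'<a$, w.h.p. $N(\Gamma w)+L'\Delta_u(v)\ge\sqrt{na'}$ for all $w$ and $u$. Take $a'>a^-$ and multiply by $L/L'$, which is below 1 and tends to 1.

(b) Let $\mathcal W$ be the set of unit vectors $w$ with $v\in\mathcal V$. By Lemma 2(a), every direction $\Sigma^{-1}u(b)$ arises from some $b$ with $K^{-2}\le\|b\|_2\le\sqrt s$. Split this range into $O(\log 2s)$ dyadic shells. Since $\|u(b)\|_2\ge\|b\|_2$, the normalized direction is an $O(1/R)$-Lipschitz function of $b$ on the shell of radius $R$. The vectors supported on $S$ add a sphere in $\mathbb R^{s+1}$. Hence, for $0<\delta\le1$, the set $\mathcal W$ is covered by $C\log(2s)(C/\delta)^{s+1}$ balls of radius $\delta$, where $C$ depends only on $K$.

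We bound the increments by an argument of Schechtman (2006). For unit vectors $w$ and $\tilde w$, the vectors $Y=\Gamma(w+\tilde w)/2$ and $Y^*=\Gamma(w-\tilde w)/2$ are independent. Given $Y$, the difference

$$N(\Gamma w)-N(\Gamma\tilde w)=N(Y+Y^*)-N(Y-Y^*)$$

is an odd, 2-Lipschitz function of $Y^*$. It is therefore sub-Gaussian with parameter $\|w-\tilde w\|_2$. Dudley's entropy bound shows that the expected oscillation of $N(\Gamma w)$ over $\mathcal W$ is $O(\sqrt s)=o(\sqrt n)$. At any fixed point, $N(\Gamma w)$ is distributed as $N(g)$. This proves (b). ∎

Trimming makes the problem nonconvex, so Gordon's theorem alone does not show that Lemma 3(a) is sharp. The next lemma provides the matching construction. It is a version of the quotient property of Wojtaszczyk (2010), with the sharp constant and with control of the prediction norm. For a noise vector independent of $X$ and $\Sigma=I$, related bounds are given by Wang, Donhauser and Yang (2022).

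**Lemma 4.** *Fix $\eta>0$. W.h.p., every $r\in\mathbb R^n$ can be written as $r=Xw$ with*

$$\|w\|_1\le(1+\eta)\|r\|_2/L,\qquad\|w\|_\Sigma\le\eta\|r\|_2/\sqrt n.$$

*Proof.* Let $\mathcal K=\{w:\|w\|_1\le(1+\eta)/L,\ \|w\|_\Sigma\le\eta/\sqrt n\}$. The compact convex set $X\mathcal K$ contains the unit ball if $\min_{\|\ell\|_2=1}\max_{w\in\mathcal K}\ell'Xw\ge1$. Apply Gordon's theorem with minimizing variable $\ell$, and note that $g_0\|w\|_\Sigma=o_P(1)$ on $\mathcal K$. It then suffices to show that

$$\max_{w\in\mathcal K}\{\xi'w-\|g\|_2\|w\|_\Sigma\}\ge1+\eta/2-o_P(1), \tag{B.2}$$

where $\xi$ is centered normal with covariance $\Sigma$.

Let $L_1=L(1+\eta/2)/(1+\eta)$ and $J=\{j:|\xi_j|\ge L_1\}$. Since $p=ne^{L^2/2}$ and $L_1/L$ is a constant below 1, we have $E|J|/n\to\infty$. The indicator $\chi(t)=1\{|t|\ge L_1\}$ is even, so its Hermite expansion gives

$$\operatorname{Cov}(\chi(\xi_i),\chi(\xi_j))\le\Sigma_{ij}^2\operatorname{Var}\chi(\xi_1).$$

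As $\sum_j\Sigma_{ij}^2\le K$, it follows that $\operatorname{Var}|J|\le KE|J|$. Hence $|J|\ge n$ w.h.p.

Put $w_j=(1+\eta)\operatorname{sign}(\xi_j)/(L|J|)$ for $j\in J$, and $w_j=0$ otherwise. Then $\|w\|_1=(1+\eta)/L$, $\|w\|_\Sigma=O(1/(L\sqrt n))$ and $\xi'w\ge1+\eta/2$. So $w\in\mathcal K$ for large $n$, and (B.2) holds. ∎

### C. Proof of Theorem 3

Take $G=\{1,\dots,n\}$ and $k=\lfloor cn\rfloor$ with $c\in(0,1)$. Multiplying (2.2) by $L/(h\lambda)$ shows that $d\ge k$ if and only if

$$R(v):=\nu n^{-1/2}S_k(Xv)+LD(v)\le0\quad\text{for some }v\ne0.$$

First suppose $T_\nu(c)>\kappa$, and fix $a^-$ strictly between them. By (B.1) and Lemmas 2(b) and 3(a), w.h.p. every $v$ with $\|v\|_\Sigma=1$ satisfies

$$R(v)\ge N(Xv)+L\Delta_{u^*}(v)-L\mu\ge\sqrt n\big(\sqrt{a^-}-\sqrt{\kappa_n}\big)>0.$$

Hence $d<k$ w.h.p.

Next suppose $T_\nu(c)<\kappa$. Let $v^*$ be a nonrandom vector with $\|v^*\|_\Sigma=1$ and $D(v^*)=-\mu$, so that $Xv^*$ is standard normal. Let $\gamma$ attain $N(Xv^*)$, and use Lemma 4 to write $Xv^*-\gamma=Xw$. Then $v=v^*-w$ satisfies $Xv=\gamma$ and $D(v)\le-\mu+\|w\|_1$. Therefore

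$$R(v)\le(1+\eta)N(Xv^*)-\sqrt{n\kappa_n}.$$

For small $\eta$, this is negative w.h.p. by (B.1). In particular $v\ne0$, and $d\ge d^\circ\ge k$ w.h.p.

Since $T_\nu$ is strictly increasing, both $d/n$ and $d^\circ/n$ tend to $T_\nu^{-1}(\kappa)$. Theorem 1 completes the proof. ∎

### D. Proof of the maximum bias formulas

We first show that (5.1) is stable under small changes of $a$ and $A$.

**Lemma 5.** *Let $0<\kappa_0<a<A$. Let $\varphi$ be any concave nondecreasing function with $0\le\varphi(t)\le\sqrt{\kappa_0}\,t$. Then $M(a,A)\ge\sigma\sqrt{A/a-1}$, and for $1<\tau\le\tau_0$,*

$$M(a,A)\le M(a/\tau^2,\tau^2A)\le\big(1+C(\tau-1)\big)M(a,A).$$

*The constants $C$ and $\tau_0>1$ do not depend on $\theta$ or $\varphi$, and can be chosen locally uniformly in $(a,A)$.*

*Proof.* Let $t_*$ minimize $F_A$, and define $t_1\ge t_*$ by $\sqrt a\langle t_1\rangle=\sqrt A\langle t_*\rangle$. Since $\varphi$ is nondecreasing, $F_a(t_1)\le F_A(t_*)$. Thus $M(a,A)\ge t_1\ge\sigma\sqrt{A/a-1}$. The left inequality in the display follows from the monotonicity of $F_a$ in $a$.

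For the right inequality, put

$$t=M(a/\tau^2,\tau^2A)\ge t_*,\qquad x=\sqrt a\langle t\rangle/\tau,\qquad y=\tau\sqrt A\langle t_*\rangle.$$

Let $k_*$ be the right derivative of $\varphi$ at $t_*$. Concavity gives $k_*\le\sqrt{\kappa_0}$. The optimality of $t_*$ and $\psi'(x)=\min(x/\theta,1)$ give $k_*\le At_*/\theta$. With $R=\sqrt{A/\kappa_0}>1$, these two bounds imply $k_*\le\sqrt{\kappa_0}\,\psi'(Ry)$.

Choose $\tau_0>1$ with $r=\tau_0\sqrt{\kappa_0/a}<1$. From $F_{a/\tau^2}(t)\le F_{\tau^2A}(t_*)$ we obtain

$$\psi(x)\le\psi(y)+k_*t\le\psi(y)+r\psi'(Ry)\,x.$$

On the other hand, convexity and monotonicity give $\psi(x)\ge\psi(y)+\psi'(Ry)(x-Ry)$. Hence $x\le Ry/(1-r)$.

Put $\psi_*=\psi(\sqrt A\langle t_*\rangle)$. Since $\psi(cx)\le c^2\psi(x)$ for $c\ge1$,

$$F_a(t)-F_A(t_*)\le(\tau^2-1)\big(\psi(x)+\psi_*\big)\le C_1(\tau-1)\psi_*.$$

Since $\psi(cx)\le c\psi(x)$ for $c\le1$,

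$$F_a(t_*)-F_A(t_*)\le-\big(1-\sqrt{a/A}\big)\psi_*.$$

Let $\delta=C_1(\tau-1)/(1-\sqrt{a/A})$, and decrease $\tau_0$ so that $\delta\le1/2$. As $F_a$ is convex, $F_a((1-\delta)t+\delta t_*)\le F_A(t_*)$. Thus $M(a,A)\ge(1-\delta)t$. ∎

We also need an elementary inequality. For $0<a_1<a_2$, convexity gives

$$\psi(\sqrt{a_2}\langle t\rangle)-\psi(\sqrt{a_1}\langle t\rangle)\ge\min(\sigma\sqrt{a_1}/\theta,1)\,(\sqrt{a_2}-\sqrt{a_1})\,t.$$

So if $\delta_n(1+\theta)\to0$ uniformly over the values of $\lambda$ considered, then for large $n$ and all $t\ge0$,

$$\psi(\sqrt{a_1}\langle t\rangle)+\delta_nt\le\psi(\sqrt{a_2}\langle t\rangle). \tag{D.1}$$

**Proof of Theorem 4.** Here $\nu=\infty$. For a nonrandom $G$, define

$$J_k^G(v)=\frac{Q_k^G(\beta+v)-h\lambda\|\beta\|_1}{2\theta n}=\frac{N(e-Xv)^2}{2\theta n}+P_\beta(v).$$

Suppose that the limit in (B.1) is $a\in(0,1)$. Fix $0<a^-<a<a^+<1$ and a small $\eta>0$. We claim that w.h.p., for all $\beta\in\Omega$ and $\lambda\le\bar\lambda_n$,

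$$J_k^G(v)\ge F_{a^-}(\|v\|_\Sigma)\quad\text{for all }v, \tag{D.2}$$

and for every $t\ge0$ there is a $v$ with

$$J_k^G(v)<F_{a^+}(t),\qquad\|v\|_\Sigma\ge t-\eta\langle t\rangle. \tag{D.3}$$

To prove (D.2), put $t=\|v\|_\Sigma$ and take $u$ from Lemma 2(c). Let $x_1=N(e-Xv)/\sqrt n$ and $x_2=L\Delta_u(v)/\sqrt n$. Then

$$J_k^G(v)\ge\frac{x_1^2}{2\theta}+x_2-\varphi(t)\ge\psi(x_1+x_2)-\varphi(t).$$

Lemma 3(a) with $\omega=\sigma$ gives $x_1+x_2\ge\sqrt{a^-}\langle t\rangle$, as required.

To prove (D.3), fix $a<a_1<a_2<a^+$ and take $v_t$ from Lemma 2(c). Let $r$ agree with $e-Xv_t$ on the $k$ entries in $G$ of smallest absolute value, and vanish elsewhere. If $\eta$ is small, Lemma 3(b) gives

$$(1+\eta)\|r\|_2/\sqrt n\le x:=\sqrt{a_1}\langle t\rangle.$$

Write $r=Xw$ as in Lemma 4, and put $v=v_t+cw$ with $c\in[0,1]$. This multiplies the $k$ selected residuals by $1-c$, and $\|cw\|_\Sigma\le\eta\langle t\rangle$. Consequently,

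$$J_k^G(v)\le\frac{(1-c)^2x^2}{2\theta}+cx+\frac{Lt}{\sqrt n}-\varphi(t).$$

For the best $c$, the first two terms sum to $\psi(x)$. Since $L/\sqrt n\to0$ and $\theta L/\sqrt n\le\bar\lambda_n\to0$, inequality (D.1) gives $J_k^G(v)\le F_{a_2}(t)<F_{a^+}(t)$. The events in Lemmas 3 and 4 do not depend on $\beta$ or $\lambda$, so the claim holds.

(i) The limits in (B.1) are $a=a_\varepsilon$ for $k=h-m$ and $A=A_\varepsilon$ for $k=h$. Take $a^\pm=\tau^{\pm2}a$ and $A^\pm=\tau^{\pm2}A$, with $\tau>1$ close to 1. By (D.2), Lemma 1(a) and (D.3), every minimizer satisfies

$$F_{a^-}(\|\hat\beta-\beta\|_\Sigma)\le J_{h-m}^G(\hat\beta-\beta)\le\inf J_h^G\le\min F_{A^+}.$$

Hence $B_G(\beta,\lambda)\le M(a^-,A^+)$.

Conversely, apply (D.3) with $t=M(a^+,A^-)$. The resulting $v$ satisfies

$$J_{h-m}^G(v)<F_{a^+}(t)\le\min F_{A^-}\le\inf J_h^G.$$

So Lemma 1(b) gives $B_G(\beta,\lambda)\ge t-\eta\langle t\rangle$.

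Apply Lemma 5 with a fixed $\kappa_0\in(\kappa,a)$. It shows that $\langle t\rangle=O(t)$, and that both bounds are within a factor $1+O(\tau-1)+O(\eta)$ of $M(a,A)$, uniformly in $\beta$ and $\lambda$. Letting $\tau\downarrow1$ and $\eta\downarrow0$ proves (i).

(ii) Write $J_k$ for $J_k^{\{1,\dots,n\}}$. For every $G$ of size $n-m$,

$$J_{h-m}\le J_{h-m}^G,\qquad J_h\le J_h^G\le J_{h+m}.$$

For any given $v$, the first inequality is an equality if $G$ contains the $h-m$ smallest absolute residuals. By Lemma 1, every minimizer therefore satisfies $J_{h-m}(\hat\beta-\beta)\le\inf J_{h+m}$. Likewise, $B(\beta,m,\lambda)\ge\|v\|_\Sigma$ whenever $J_{h-m}(v)<\inf J_h$.

The limits in (B.1) for $k=h-m$, $h$ and $h+m$ are $T(\alpha-\varepsilon)$, $T(\alpha)$ and $T(\alpha+\varepsilon)$. The two halves of the argument for (i), applied to these functions, give the two bounds. ∎

**Proof of Corollary 1.** (i) Let $\bar F$ and $\bar M$ be given by (5.1) with $\varphi(t)=\sqrt{\kappa_n}\,t$. Let $t_*$ minimize $\bar F_A$, so that $t_*\le\bar M(a,A)$. Take any $\beta\in\Omega$ and suppose that $t=M(a,A)>t_*$. Then $F_a(t)\le F_A(t_*)$ and $\varphi(t)-\varphi(t_*)\le\sqrt{\kappa_n}(t-t_*)$, so $\bar F_a(t)\le\bar F_A(t_*)$. Thus $M\le\bar M$ in all cases.

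For $\beta=\tau z$ with large $\tau$, the equality case of (2.1) gives $\varphi(t)=\sqrt{\kappa_n}\,t$ on $[0,\bar M+1]$. By convexity, $M=\bar M$ for this $\beta$.

The stated range of $\lambda$ shrinks to zero and corresponds to $\theta\le\sigma\sqrt a$. There only the linear part of $\psi$ is used, and $\min\bar F_A=\sigma\sqrt{A-\kappa_n}-\theta/2$. Hence $\bar M$ is the larger root of

$$\sqrt a\,\langle t\rangle=\sqrt{\kappa_n}\,t+\sigma\sqrt{A-\kappa_n}.$$

Solving this quadratic equation and applying Theorem 4(i) gives (5.2).

(ii) Now $\kappa_n\to0$ and $\theta\sqrt{\kappa_n}=h\lambda\mu/(2n)\to0$ uniformly. For any fixed $a^-<a$ and large $n$, (D.1) yields $F_a(t)\ge\psi(\sqrt{a^-}\langle t\rangle)$. Since $\min F_A\le\psi(\sigma\sqrt A)$, we obtain $M(a,A)\le\sigma\sqrt{A/a^--1}$. Lemma 5 gives the matching lower bound, and Theorem 4(i) gives (5.3). ∎
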